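# The Outliers of the Fisher Information Matrix of a Single-Hidden-Layer Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The limiting spectral density of the Fisher information matrix of a random single-hidden-layer network is supported away from zero for every nonlinear activation function. At width $n$ this density describes $2n^2$ eigenvalues, so it cannot detect an effect that involves one direction per neuron. We ask which eigenvalues it misses, and we locate all of them. Generically, exactly $n$ eigenvalues lie below the bulk, and they are given to vanishing relative error by an explicit function of the singular values of the output layer. The spectral gap closes precisely for activations that are homogeneous up to an additive constant. For the centered ReLU, the smallest eigenvalue is of order $n^{-2}$ and follows Edelman's law. The activation that is optimal for the bulk turns out to have condition number about $900$, against the $2.4$ suggested by the density. With equal weight variances, no activation has limiting condition number below $4$. If the output variance may be tuned, the Fisher can converge in operator norm to a multiple of the identity, and we characterize the activations for which it does.

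## 1 Introduction

When a network fits its targets exactly, the Hessian of the squared loss is the Fisher information matrix. Its largest eigenvalue limits the step size of gradient descent, and its smallest sets the final rate of convergence. One would therefore like to know how these eigenvalues depend on the activation function.

Pennington and Worah [1] computed the limiting spectral density of the Fisher for a network with $n$ inputs, hidden units and outputs, Gaussian weights and Gaussian data. They read the extreme eigenvalues from the edges of its support, concluded that every nonlinearity makes the smallest eigenvalue positive, and derived an activation that optimizes a moment-based measure of conditioning. On the other hand, a ReLU network is unchanged when the incoming weights of a neuron are scaled up and its outgoing weights are scaled down, which gives $n$ flat directions [2]. This does not contradict the density, which is blind to $o(n^2)$ eigenvalues. It does raise a question: *for a general activation, which eigenvalues lie outside the support, and how do they change the choice of activation?*

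Earlier work treats related questions. Karakida et al. [3] analyze the large eigenvalues for a fixed number of outputs, and Hayase and Karakida [4] study the Fisher conditioned on one input. Eigenvalue clusters are known for the last layer of a random ReLU network [5] and for the Hessian at symmetric ReLU teachers [6]. Zhong et al. [7] and Zhao et al. [8] give bounds on conditioning in related models. Closest in spirit, Kühn and Rosenow [9] interpret small eigenvalues as weakly broken symmetries of the linear network, with the rescaling modes of ReLU remaining at zero. For the conjugate kernel, Benigni and Péché [10] found outliers governed by the second Hermite coefficient. To our knowledge, the limit of the smallest eigenvalue in the model of [1] has not been determined, nor has the rest of its outlying spectrum.

Our starting point is an approximation of the Fisher in operator norm. It is in the tradition of El Karoui's linearization of kernel matrices [11], and it sharpens, for this model, the entrywise neuron-by-neuron approximation of [12]. The correction to the bulk has rank up to $4n$, so the finite-rank determinant method [13] does not apply directly. The key observation is that the relevant blocks of the resolvent are built from Hadamard products of independent matrices, which are asymptotically scalar. This reduces the problem to $n$ determinants of size $4\times4$. A separate argument gives relative accuracy for the eigenvalues that tend to zero.

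## 2 Preliminaries

### 2.1 Notation and problem statement

The network is $\hat Y(X)=Vf(WX)$, where $X\sim\mathcal N(0,I_n)$ and $V,W\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. A direction in parameter space is a pair $\theta=(A,B)$ of perturbations of $(W,V)$, with the Frobenius norm. The Fisher $H$ is defined by

$$\langle\theta,H\theta\rangle=\mathbb E_X|J\theta|^2,\qquad J\theta=Bf(WX)+V\big(f'(WX)\circ AX\big),\tag{1}$$

where $\circ$ is the entrywise product. Its eigenvalues are $\lambda_1\le\dots\le\lambda_{2n^2}$.

Let $Z\sim\mathcal N(0,1)$. Throughout, $f$ is nonlinear and locally absolutely continuous, with

$$\mathbb Ef(Z)=0,\qquad \mathbb Ef(Z)^2<\infty,\qquad\mathbb Ef'(RZ)^2<\infty\ \text{ for some }R>1.\tag{2}$$

We expand $f(x)=\sum f_kh_k(x)$ and $xf'(x)=\sum g_kh_k(x)$ in orthonormal Hermite polynomials. The Hermite recurrence gives

$$g_k=kf_k+\sqrt{(k+1)(k+2)}\,f_{k+2},\qquad\text{so that}\quad g_0=\sqrt2f_2.\tag{3}$$

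The density depends on $\eta=\mathbb Ef(Z)^2$, $\eta'=\mathbb Ef'(Z)^2$ and $\zeta=f_1^2$. We will also need $g_1$, $f_2$, and

$$a=\eta'-\zeta=\sum_{k\ge2}kf_k^2,\quad b=\eta-\zeta=\sum_{k\ge2}f_k^2,\quad\gamma=\sum_{k\ge2}g_k^2,\quad\chi=\sum_{k\ge2}f_kg_k.\tag{4}$$

Note that $a\ge2b>0$.

Let $x_1\le\dots\le x_n$ be the eigenvalues of $V^TV$. Their empirical law tends to the Marchenko–Pastur law $d\mu(x)=\frac1{2\pi}\sqrt{(4-x)/x}\,dx$ on $[0,4]$, and $x_n\to4$ [14]. Functions defined only on $[0,4]$ are extended to the right by their value at $4$. Limits are in probability as $n\to\infty$ with $f$ fixed. For matrices, $o(1)$ refers to the operator norm. We write "whp" for "with probability tending to one".

### 2.2 Counting eigenvalues

Let $N_M(z)$ be the number of eigenvalues of a symmetric matrix $M$ that are less than $z$, and $n_+(M)$ the number of positive ones. If $\Pi$ is symmetric with $\Pi^2=I$, and $z$ is not an eigenvalue of $M$, then

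$$N_{M+\Gamma\Pi\Gamma^*}(z)=N_M(z)+n_+\big(\Pi+\Gamma^*(M-z)^{-1}\Gamma\big)-n_+(\Pi).\tag{5}$$

This standard identity follows by counting the negative eigenvalues of $\begin{pmatrix}M-z&\Gamma\\\Gamma^*&-\Pi\end{pmatrix}$ through each of its two Schur complements.

### 2.3 Block structure of the Fisher

Write $w_i$ for the rows of $W$, $v_i$ for the columns of $V$, and $D_u=\operatorname{diag}(u)$. Define

$$Su=(D_uW,0),\qquad Tu=(0,VD_u),\qquad L(A,B)=VA+BW,\qquad Ku=VD_uW.$$

The maps $S$ and $T$ rescale the incoming and outgoing weights of each neuron, and $LS=LT=K$. Let $e=n^{-1/2}(1,\dots,1)^T$, and let $\xi$ have entries $\xi_i=\sqrt2(|w_i|-1)$.

**Proposition 1.** *Each of $S^*S$, $T^*T$ and $K^*K$ equals $I+o(1)$. With $s=S^*\theta$ and $t=T^*\theta$, uniformly over $\|\theta\|=1$,*

$$\begin{aligned}\langle\theta,H\theta\rangle={}&a\|A\|_F^2+b\|B\|_F^2+\|f_1L\theta+(g_1-f_1)Ks\|_F^2+(\gamma-a)|s|^2+2\chi\,s\cdot t\\&+f_2^2|Be|^2+f_2^2|B\xi+\sqrt2Vs|^2+o(1).\end{aligned}\tag{6}$$

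*The last square comes from the mean, $J_0\theta:=\mathbb E_XJ\theta=f_2(B\xi+\sqrt2Vs)+o(1)$.*

Up to terms of rank $O(n)$, the form (6) is that of $H_0=\operatorname{diag}(a,b)+\zeta L^*L$. In the singular bases of $V$ and $W$, the matrix $H_0$ is the direct sum of the blocks

$$\mathcal H(x,y)=\begin{pmatrix}a+\zeta x&\zeta\sqrt{xy}\\\zeta\sqrt{xy}&b+\zeta y\end{pmatrix},\tag{7}$$

where $x$ and $y$ run over the eigenvalues of $V^TV$ and $WW^T$. This recovers the density of [1], whose support is

$$\Sigma=[b,b+4\zeta]\cup[a,z_+],\qquad z_+=\tfrac12\Big(a+b+8\zeta+\sqrt{(a-b)^2+64\zeta^2}\Big).$$

### 2.4 An illustrative example: the quadratic case

The activation derived in [1] is $f_{\rm opt}(x)=(x+\sqrt6(x^2-1))/\sqrt{13}$, for which $z_+/b\approx2.4$. Since $xf_{\rm opt}'-2f_{\rm opt}=(2\sqrt6-x)/\sqrt{13}$, the direction $\theta=(S-2T)u$ satisfies

$$\langle\theta,H\theta\rangle=\tfrac1{13}\big(\|Ku\|_F^2+24|Vu|^2\big).$$

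Taking $u$ to be the least right singular vector of $V$ gives $\lambda_1\le1/65+o(1)$. Taking $\theta=Su$ in eqn. (6), with $u$ the top singular vector, gives $\lambda_{\max}\ge145/13-o(1)$. The condition number is therefore asymptotically at least $725$.

## 3 The outliers of $H$

### 3.1 Main results

For real $z\notin\Sigma$ and $x\in[0,4]$, put $\alpha=1/(a-z)$ and $\beta=1/(b-z)$, and define

$$\begin{aligned}m(z)&=\iint\frac{xy\;d\mu(x)d\mu(y)}{1+\zeta\alpha x+\zeta\beta y},&q(z,x)&=1+f_2^2\beta\int\frac{(1+\zeta\alpha x)\,d\mu(y)}{1+\zeta\alpha x+\zeta\beta y},\\p(z)&=\alpha(1-\zeta\alpha m),&d(z)&=p\,(\gamma-z-\chi^2\beta)+\alpha m\,(g_1-f_1\chi\beta)^2.\end{aligned}\tag{8}$$

The outliers are the zeros of

$$\mathcal D(z,x)=q\,\big(q\,d+2f_2^2\,x\,p\big).\tag{9}$$

**Theorem 1.** *Let $\mathcal Z(I)$ be the total number of zeros of $\mathcal D(\cdot,x_1),\dots,\mathcal D(\cdot,x_n)$ in $I$, with multiplicity. If $[z,z']$ is disjoint from $\Sigma$ and $\epsilon>0$ is small enough, then whp*

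$$\mathcal Z\big([z+\epsilon,z'-\epsilon)\big)\le\#\{i:\lambda_i\in[z,z')\}\le\mathcal Z\big([z-\epsilon,z'+\epsilon)\big).$$

*The spectrum of $H$ converges in Hausdorff distance to*

$$\Sigma\cup\{z\notin\Sigma:\mathcal D(z,x)=0\text{ for some }x\in[0,4]\}.$$

Below the bulk, more can be said. For $z<b$ let

$$F(z)=\gamma-z-\frac{\chi^2}{b-z}+\frac{m}{1-\zeta\alpha m}\Big(g_1-\frac{f_1\chi}{b-z}\Big)^2,\qquad\Psi(z,x)=F(z)+\frac{2f_2^2x}{q(z,x)}.\tag{10}$$

We show that $\Psi$ is strictly decreasing in $z$ and nondecreasing in $x$. Let $\Lambda(x)$ be the zero of $\Psi(\cdot,x)$ in $(-\infty,b)$, and set $\Lambda(x)=b$ if there is none.

**Theorem 2.** *We have $\lambda_{n+1}\to b$. For every $\epsilon>0$, whp*

$$|\lambda_j-\Lambda(x_j)|\le\epsilon\,\Lambda(x_j)\qquad\text{for all }j=1,\dots,n.\tag{11}$$

*In particular, $\lambda_1\to\Lambda(0)$.*

**Remark 1.** If $f_2=0$, as for every odd activation, then $\mathcal D$ does not depend on $x$, and the outliers form sharp lines whose multiplicities are multiples of $n$. A nonzero $f_2$ spreads the lowest line into a band.

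**Remark 2.** On the subspace $s=0$, the form (6) is at least $b-o(1)$. Fixing the norm of each neuron's incoming weights therefore removes every outlier below the bulk.

The proofs are in the Supplementary Material.

### 3.2 Features of the spectrum

Call $f$ *homogeneous up to a constant*, of degree $c>1/2$, if

$$f(x)=C_0+C_+[x]_+^c+C_-[-x]_+^c.\tag{12}$$

**Corollary 1.**

1. *If $\chi\ne0$, then $\Lambda(4)<b$, so exactly $n$ eigenvalues separate from the bulk on the left.*
2. *$\lambda_1\to0$ if and only if $f$ is homogeneous up to a constant.*
3. *For such $f$ with $f_2=0$, the kernel of $H$ has dimension $n$ whp. For such $f$ with $f_2\ne0$, and every $\tau\geq0$,*

$$\mathbb P\big(n^2\lambda_1>C_f\,\tau\big)\to e^{-\tau/2-\sqrt\tau},\qquad C_f=\frac{2f_2^2}{1+c^2}\left(1+\frac{2f_2^2}{b+\sqrt{b^2+4b\zeta}}\right)^{-1}.\tag{13}$$

For the centered ReLU with $\eta=1$, called $\mathrm{srelu}_0$ in [1], $C_f\approx0.168$. Centering lifts the $n$ zero modes of ReLU into a band that still reaches down to zero.

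Table 1 evaluates eqns. (8)–(10) numerically for the three nonlinearities tabulated in [1]. In none of them is the smallest eigenvalue the left edge of the density.

**Table 1: Edges of the density and limits of the eigenvalues, with $\eta=1$**

| | $\chi$ | $\gamma$ | left edge $b$ | $\lim\lambda_1$ | $\lim\lambda_n$ | right edge $z_+$ | $\lim\lambda_{\max}$ |
|---|---|---|---|---|---|---|---|
| $\mathrm{erf}_1$ | 0.104 | 0.144 | 0.086 | 0.029 | 0.029 | 7.51 | 7.51 |
| $\mathrm{srelu}_0$ | 0.267 | 0.267 | 0.267 | 0 | 0.20 | 6.38 | 6.38 |
| $f_{\rm opt}$ | 1.846 | 3.692 | 0.923 | 0.0134 | 0.40 | 2.25 | 12.15 |

## 4 Conditioning

### 4.1 A barrier at equal variances

Let $\kappa(f)\in[1,\infty]$ be the limit of $\lambda_{\max}/\lambda_1$, which exists by Theorem 1. The ratio $z_+/b$ of the bulk edges has minimum $2$, attained at $f=h_2$. That activation has $\kappa=\infty$ by Corollary 1, and no other activation comes close to $2$.

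**Theorem 3.** *Every activation satisfies $\kappa(f)\ge4$. The activation $f(x)=(7x^3-12x)e^{-3x^2/8}$ has $\kappa(f)<5.15$.*

We have not determined the exact infimum.

### 4.2 Perfect conditioning

One more hyperparameter removes the barrier. Let $H_\sigma$ be the Fisher at the weights $(W,\sigma V)$, where $\sigma>0$.

**Theorem 4.** *The condition number of $H_\sigma$ tends to $1$ if and only if $\sigma^2=\eta/\eta'$ and*

$$f_1=f_2=0,\qquad\mathbb E\big[(Z^2-1)f(Z)^2\big]=\mathbb E\big[(Z^2-1)f'(Z)^2\big]=0.\tag{14}$$

*In that case $\|H_\sigma-\eta I\|\to0$. There exist smooth, compactly supported activations satisfying eqns. (2) and (14).*

For these networks, the gradient and the natural gradient of any objective are asymptotically parallel at the random weights. The density is already a point mass when $f_1=0$ and $\sigma^2=\eta/\eta'$, so it detects none of the other three conditions.

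**Remark 3.** Sinusoidal activations [15] nearly satisfy eqn. (14). For $f(x)=\sin\omega x$ and $\sigma=1/\omega$, we have $f_2=0$, $f_1=\omega e^{-\omega^2/2}$ and $g_1=(1-\omega^2)f_1$. Each of $b-\frac12$, $\sigma^2a-\frac12$, $\sigma^2\gamma-\frac12$ and $\sigma\chi$ is $O(\omega^4e^{-\omega^2})$. Eqn. (6), with $A$ replaced by $\sigma A$, then gives $\|H_\sigma-\frac12I\|\le C\omega^4e^{-\omega^2}+o(1)$ for $\omega\ge1$.

## 5 Conclusions

We determined every outlier of the Fisher information matrix of a wide random single-hidden-layer network. The density measures how far the activation is from being linear. The smallest eigenvalue also depends on how far it is from being homogeneous, and this can reverse the ranking of activations. Accounting for both effects gives exact conditions for perfect conditioning. Our results concern square layers without biases and the expectation over Gaussian data. Deeper networks, finite samples and the optimal constant in Theorem 3 are not treated here.

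---

# Supplementary Material

Write $r_i=|w_i|$, $u_i=w_i/r_i$, $\rho_{ij}=u_i\cdot u_j$ and $\mu(\phi)=\int\phi\,d\mu$. Let $\varepsilon_n=C\sqrt{\log n/n}$, where $C$ denotes constants independent of $n$. The law of large numbers for chi variables gives $|\xi|\to1$ and $e\cdot\xi\to0$, and their tail bounds give $\|\xi\|_\infty\le\varepsilon_n$ whp.

## 1 Hadamard products

**Lemma 1.** *Let $\phi,\psi$ be polynomials and let $\mathbf y,\mathbf y'\in\{e,\xi\}$.*

(a) *Whp all entries of $\phi(V^TV)-\frac1n\operatorname{tr}\phi(V^TV)\,I$ are at most $\varepsilon_n$ in absolute value. The same holds for $WW^T$.*

(b) $\phi(V^TV)\circ\psi(WW^T)=\mu(\phi)\mu(\psi)I+o(1)$.

(c) $\|\psi(WW^T)\mathbf y\|_\infty\to0$ *and* $\mathbf y^T\psi(WW^T)\mathbf y'\to\mu(\psi)\mathbf 1_{\mathbf y=\mathbf y'}$.

(d) *The matrix $(\rho_{ij}^2\mathbf 1_{i\ne j})$ equals $ee^T+o(1)$.*

*Proof.* (a) The matrices are orthogonally invariant and have bounded norm whp. Apply concentration on the sphere to their quadratic forms at the coordinate vectors and their pairwise sums, and take a union bound.

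(b) The diagonal is handled by (a). Let $M,N$ be the off-diagonal parts of the two factors. Replace each by zero unless its norm is at most $C$ and its entries are at most $\varepsilon_n$; whp this changes nothing. The matrices $M,N$ are independent, and their laws are invariant under permutations of the indices.

Expand $\operatorname{tr}(M\circ N)^4$ over closed walks $(i,j,k,l)$. Walks with $i=k$ or $j=l$ contribute at most

$$2\sum_i\Big(\sum_jM_{ij}^2N_{ij}^2\Big)^2\le Cn\varepsilon_n^4\to0.$$

The sum of $M_{ij}M_{jk}M_{kl}M_{li}$ over distinct indices is $O(n)$, because both $\operatorname{tr}M^4$ and $\sum_i(\sum_jM_{ij}^2)^2$ are. By permutation invariance each such product has expectation $O(n^{-3})$, and likewise for $N$. Walks with distinct indices therefore contribute $O(n^4n^{-6})$ in expectation. Hence $\mathbb E\operatorname{tr}(M\circ N)^4\to0$.

(c) Again only the off-diagonal part $N$ needs attention. Multiplying the rows of $W$ by independent random signs $\varsigma_i$ preserves its law and fixes $\xi$. We may thus replace $N_{ij}$ by $\varsigma_i\varsigma_jN_{ij}$ and condition on $N$ and $\xi$. Hoeffding's inequality bounds $\max_i|\sum_jN_{ij}\varsigma_j\mathbf y_j|$ by $C\|\mathbf y\|_\infty\sqrt{\log n}=o(1)$ whp. The bilinear form has conditional second moment at most $2\varepsilon_n^2|\mathbf y|^2|\mathbf y'|^2$.

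(d) Let $\Delta_{ij}=(\rho_{ij}^2-1/n)\mathbf 1_{i\ne j}$. For distinct $i,j,k$, the fourth moments of the uniform measure on the sphere give $\mathbb E_{u_j}\Delta_{ij}\Delta_{jk}=\frac2{n(n+2)}\Delta_{ik}$. In $\mathbb E\operatorname{tr}\Delta^4$, each walk with distinct indices therefore contributes $O(n^{-6})$. Each of the $O(n^3)$ others contributes at most $\mathbb E\Delta_{12}^4=O(n^{-4})$. So $\|\Delta\|\to0$. ∎

## 2 Hermite expansion: proof of Proposition 1

The matrices $S^*S$ and $T^*T$ are diagonal with entries $|w_i|^2$ and $|v_i|^2$, and $K^*K=V^TV\circ WW^T$. The first claim follows from Lemma 1.

For $r$ near $1$, comparing Gaussian densities gives $\|(1+|Z|)\phi(rZ)\|_2\le C\|\phi(RZ)\|_2$ for all $\phi$. Approximating $f'$ by continuous compactly supported functions shows that $r\mapsto f'(rZ)$ and $r\mapsto Zf'(rZ)$ are continuous in $L^2$. The second is the derivative of $r\mapsto f(rZ)$.

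Write $f(rx)=\sum c_k(r)h_k(x)$. It follows that $(\sqrt k\,c_k(r))_k$ and $(c_k'(r))_k$ are continuous in $\ell^2$, with $c_k(1)=f_k$ and $c_k'(1)=g_k$. We use this together with $\max_i|r_i-1|\to0$ and $\max_i\big||v_i|-1\big|\to0$.

Let $\|\theta\|=1$. Let $B_i$ be the $i$th column of $B$, and write the $i$th row of $A$ as $(s_i/r_i)u_i+A_i^\perp$ with $A_i^\perp\perp u_i$. The component of $J\theta$ of Hermite degree $k$ is $\sum_i\psi_{ik}$, where

$$\psi_{ik}=P_{ik}\,h_k(u_i\cdot X)+v_i\,h_{k-1}(u_i\cdot X)\,(Q_{ik}\cdot X),$$

$$P_{ik}=c_k(r_i)B_i+c_k'(r_i)\frac{s_i}{r_i}v_i,\qquad Q_{ik}=\frac{\sqrt k\,c_k(r_i)}{r_i}A_i^\perp.$$

Different degrees are orthogonal, and $\sum_{i,k}(|P_{ik}|^2+|Q_{ik}|^2)\le C$ whp. All the errors below are uniform in $\theta$.

**Degree 0.** Since $c_0(1)=0$ and $c_0'(1)=\sqrt2f_2$, the vector $(c_0(r_i))_i$ is $f_2\xi+o(1)$ in Euclidean norm. Hence $J_0\theta=f_2(B\xi+\sqrt2Vs)+o(1)$.

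**Degree 1.** This component is the linear map

$$\sum_i\big(P_{i1}u_i^T+v_iQ_{i1}^T\big)=f_1(VA+BW)+(g_1-f_1)VD_sW+o(1),$$

with the error measured in Frobenius norm.

**Degrees $k\ge2$, equal neurons.** We have $\mathbb E|\psi_{ik}|^2=|P_{ik}|^2+|v_i|^2|Q_{ik}|^2$. Summing over $i$ and $k\geq2$ gives

$$b\|B\|_F^2+2\chi\,s\cdot t+\gamma|s|^2+a(\|A\|_F^2-|s|^2)+o(1).$$

**Degrees $k\ge2$, distinct neurons.** Differentiate the identity $\mathbb E\,h_k(u\cdot X)h_k(u'\cdot X)=(u\cdot u')^k$ along the unit sphere in $u$ and $u'$. Suppressing the index $k$ on $P$ and $Q$, we get

$$\begin{aligned}\mathbb E\,\psi_{ik}\cdot\psi_{jk}={}&\rho_{ij}^k\,P_i\cdot P_j+(v_i\cdot v_j)\rho_{ij}^{k-1}\,Q_i\cdot Q_j\\&+\sqrt k\,\rho_{ij}^{k-1}\big[(P_i\cdot v_j)(u_i\cdot Q_j)+(P_j\cdot v_i)(u_j\cdot Q_i)\big]\\&+(k-1)(v_i\cdot v_j)\rho_{ij}^{k-2}(Q_i\cdot u_j)(Q_j\cdot u_i).\end{aligned}$$

Whp $|\rho_{ij}|,|v_i\cdot v_j|\le\varepsilon_n$ for all $i\ne j$. Also $\sum_j(y\cdot v_j)^2+\sum_j(y\cdot u_j)^2\le C|y|^2$ for every vector $y$. By Cauchy–Schwarz, the last two lines summed over $i\ne j$ are at most $Ck\varepsilon_n^{k-1}$ in absolute value.

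For $k\ge3$, the two coefficient matrices in the first line have off-diagonal absolute row sums at most $C\varepsilon_n^{k-2}$, which bounds their norms. The sum of all these errors over $k$ is $o(1)$.

For $k=2$, the $Q_i\cdot Q_j$ term is $o(1)$ by Lemma 1(b). By Lemma 1(d), the $P_i\cdot P_j$ term is

$$\Big|n^{-1/2}\sum_iP_{i2}\Big|^2+o(1)=f_2^2|Be|^2+o(1).$$

Adding the contributions gives eqn. (6). ∎

## 3 The determinant: proof of Theorem 1

**Factorization.** Let $V=O(V^TV)^{1/2}$ with $O$ orthogonal, and set $E_{\mathbf y}u=(0,Ou\,\mathbf y^T)$. Put $\delta=g_1-f_1$ and

$$M_0=f_1\delta L^*K+\chi T,\qquad M=M_0+\tfrac12(\delta^2+\gamma-a)S,$$

$$\Gamma=\Big[S,\ M,\ f_2E_\xi+\sqrt2f_2S(V^TV)^{1/2},\ f_2E_e\Big],\qquad\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus I_2.$$

We also write $\Pi$ for $\Pi\otimes I_n$. Expanding the first square in eqn. (6) gives

$$H=H_0+\Gamma\Pi\Gamma^*+o(1).\tag{S1}$$

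**The compressed resolvent.** Fix $z\notin\Sigma$. Let $R_0=(H_0-z)^{-1}$, $D=\operatorname{diag}(\alpha,\beta)$ and $\Omega=(I+\zeta LDL^*)^{-1}$. Woodbury's identity gives

$$R_0=D-\zeta DL^*\Omega LD,\qquad LR_0=\Omega LD,\qquad\zeta LR_0L^*=I-\Omega.$$

The operator $\Omega$ is the function $(1+\zeta\alpha x+\zeta\beta y)^{-1}$ of two commuting operators: left multiplication by $VV^T$ and right multiplication by $W^TW$. Its denominator equals $\alpha\beta\det(\mathcal H(x,y)-z)$, so it can be approximated uniformly by polynomials on a neighborhood of $[0,4]^2$.

For the operator $\Phi$ corresponding to the monomial $x^ky^l$,

$$\begin{aligned}K^*\Phi K&=(V^TV)^{k+1}\circ(WW^T)^{l+1},\\(LE_{\mathbf y})^*\Phi LE_{\mathbf y'}&=\big(\mathbf y^T(WW^T)^{l+1}\mathbf y'\big)(V^TV)^k,\\K^*\Phi LE_{\mathbf y}&=D_{(WW^T)^{l+1}\mathbf y}\,V^T(VV^T)^kO.\end{aligned}$$

Lemma 1 evaluates all three. In particular, $K^*\Omega K=mI+o(1)$. We also have $S^*T=0$, $S^*E_{\mathbf y}=0$ and $T^*E_{\mathbf y}=D_{\mathbf y}V^TO=o(1)$. Hence, up to $o(1)$,

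$$\begin{gathered}S^*R_0S=p,\qquad S^*R_0T=-\zeta\alpha\beta m,\qquad T^*R_0T=\beta-\zeta\beta^2m,\\K^*LR_0S=\alpha m,\qquad K^*LR_0T=\beta m,\qquad\zeta K^*LR_0L^*K=1-m,\\f_2^2E_{\mathbf y}^*R_0E_{\mathbf y'}=\mathbf 1_{\mathbf y=\mathbf y'}\big(q(z,V^TV)-I\big).\end{gathered}\tag{S2}$$

The blocks pairing $E_{\mathbf y}$ with $S$, $T$ or $L^*K$ are $o(1)$.

In an eigenbasis of $V^TV$, the matrix $\Pi+\Gamma^*R_0\Gamma$ is therefore $\bigoplus_j\mathcal M(z,x_j)+o(1)$, where

$$\mathcal M(z,x)=\begin{pmatrix}p&1+G_1&\vartheta p&0\\1+G_1&G_2&\vartheta G_1&0\\\vartheta p&\vartheta G_1&q+\vartheta^2p&0\\0&0&0&q\end{pmatrix},\qquad\vartheta=f_2\sqrt{2x}.\tag{S3}$$

Here $G_1$ and $G_2$ are the scalar limits of $S^*R_0M$ and $M^*R_0M$.

Put $\tau=\delta-f_1\chi\beta$. By eqn. (S2), the limits of $S^*R_0M_0$ and $M_0^*R_0M_0$ are $f_1\alpha m\tau$ and $\delta^2+\chi^2\beta-m\tau^2$. Therefore

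$$\begin{aligned}(1+G_1)^2-pG_2&=(1+f_1\alpha m\tau)^2+p(\gamma-a-\chi^2\beta+m\tau^2)\\&=\alpha m(\tau+f_1)^2+p(\gamma-z-\chi^2\beta)=d.\end{aligned}$$

Subtracting $\vartheta$ times the first row and column of $\mathcal M$ from the third now gives $\det\mathcal M=-\mathcal D$.

**Monotonicity.** Let $\hat H$ be the direct sum of multiplication by $\mathcal H(x',y)$ on $L^2(\mu\otimes\mu;\mathbb R^2)$ and two copies of multiplication by $\mathcal H(x,\cdot)$ on $L^2(\mu;\mathbb R^2)$. In the first summand, represent $S$, $T$ and $L^*K$ by

$$(\sqrt y,0),\qquad(0,\sqrt{x'}),\qquad\sqrt{x'y}\,(\sqrt{x'},\sqrt y).$$

Represent $E_\xi$ and $E_e$ by $(0,1)$ in the second and third summands. The matrix elements of $(\hat H-z)^{-1}$ between these vectors are exactly those in eqn. (S2). Thus $\mathcal M=\Pi+\hat\Gamma^*(\hat H-z)^{-1}\hat\Gamma$, with $\hat\Gamma$ independent of $z$.

It follows that $\partial_z\mathcal M\succeq0$. If $v\ne0$ and $v^T\partial_z\mathcal Mv=0$, then $\hat\Gamma v=0$, so $\mathcal Mv=\Pi v\ne0$. Hence the analytic eigenvalue branches of $\mathcal M$ are nondecreasing and cross zero with positive derivative.

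Set $\nu(z,x)=n_+(\mathcal M(z,x))-3$. On an interval disjoint from $\Sigma$, the difference $\nu(z',x)-\nu(z,x)$ then counts the zeros of $\mathcal D(\cdot,x)$ in $[z,z')$ with multiplicity.

**Counting.** Fix a small $\epsilon>0$. If the $i$th eigenvalue of $\mathcal M(z-\epsilon,x)$ is nonnegative, that of $\mathcal M(z,x)$ is positive. By compactness it is bounded below uniformly over such $x\in[0,4]$. The corresponding statement holds for nonpositive eigenvalues at $z+\epsilon$.

The $o(1)$ errors in eqn. (S1) and in the compressed resolvent can therefore be absorbed by shifting $z$. Eqn. (5) gives, whp,

$$\sum_j\nu(z-\epsilon,x_j)\le N_H(z)-N_{H_0}(z)\le\sum_j\nu(z+\epsilon,x_j).\tag{S4}$$

Whp $H_0$ has no eigenvalue near $[z,z']$. Subtracting eqn. (S4) at $z$ from the same bound at $z'$ proves the counting statement.

For Hausdorff convergence, note that $\|H\|\le C$ whp, so the upper count excludes eigenvalues away from the stated set. Conversely, a zero of $\mathcal D(\cdot,x)$ persists under small changes of $x$ because the crossing is strict, and the $x_j$ become dense in $[0,4]$. Every neighborhood of a point of $\Sigma$ contains order $n^2$ eigenvalues, by eqns. (7) and (S1). ∎

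## 4 The smallest eigenvalues: proofs of Theorem 2 and Corollary 1

### 4.1 Absolute accuracy

On $\ker S^*$, which has codimension $n$, eqn. (6) is at least $b-o(1)$. Since $b$ belongs to the support of the density, $\lambda_{n+1}\to b$.

For $z<b$ the operator $(\hat H-z)^{-1}$ is positive, so $p>0$ and $q\ge1$. The principal submatrix of $\mathcal M$ on indices $1,3,4$ is then positive definite, with determinant $pq^2$. Since $F=d/p$,

$$\min_{v:\,v_2=1}v^T\mathcal Mv=\frac{\det\mathcal M}{pq^2}=-\Psi(z,x).$$

So $\Psi$ is nonincreasing in $z$. It is analytic and tends to $+\infty$ as $z\to-\infty$, so it is strictly decreasing. Both $(1+\zeta\alpha x)/x$ and $(1+\zeta\alpha x+\zeta\beta y)^{-1}$ are nonincreasing in $x$, so $q/x$ is decreasing. Hence $\Psi$ and $\Lambda$ are nondecreasing in $x$. Continuity of $\Psi$ and strict monotonicity in $z$ make $\Lambda$ continuous.

The same Schur complement shows that $\nu(z,x)=\mathbf 1\{\Lambda(x)<z\}$, while $N_{H_0}(z)=0$. Applying eqn. (S4) on a fine finite grid of values $z<b$, and using $\lambda_n\le b+o(1)$, gives

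$$\max_{j\le n}|\lambda_j-\Lambda(x_j)|\to0.\tag{S5}$$

### 4.2 When the gap closes

At $z=0$,

$$F(0)=\Big(\gamma-\frac{\chi^2}b\Big)+\frac{\alpha m}p\Big(g_1-\frac\chi bf_1\Big)^2,\qquad\frac{\alpha m}p>0.$$

By Cauchy–Schwarz, $F(0)\ge0$, with equality exactly when $g_k=cf_k$ for some $c$ and all $k\ge1$. Thus $\Lambda(0)\geq0$, with equality exactly when

$$xf'(x)=cf(x)+g_0\quad\text{almost everywhere}.\tag{S6}$$

If $c=0$, local integrability of $f'$ forces $f$ to be constant, which is excluded. Otherwise, solving on each half-line gives eqn. (12), and square integrability of $f'$ forces $c>1/2$. Conversely, eqn. (12) implies eqn. (S6). This proves Corollary 1(2).

If $\Lambda(0)>0$, eqn. (S5) already implies eqn. (11).

### 4.3 Relative accuracy when the gap closes

Assume eqn. (S6). Then $\gamma=c^2b$, $\chi=cb$ and $g_1=cf_1$, so

$$F(z)=-(1+c^2)z+O(z^2).\tag{S7}$$

Let $S_c=S-cT$, so that $S_c^*S_c=(1+c^2)I+o(1)$. By eqn. (S6), $JS_cu=g_0Vu$ does not depend on $X$. The covariance $H_+=H-J_0^*J_0\succeq0$ therefore satisfies the exact identities

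$$H_+S_c=0,\qquad J_0S_c=g_0V.$$

If $f_2=0$, then $g_0=0$ and $HS_c=0$. So $\lambda_1=\dots=\lambda_n=0$ and $\Lambda\equiv0$. Together with $\lambda_{n+1}\to b$, this proves eqn. (11) and the first part of Corollary 1(3). Assume from now on that $f_2\ne0$.

As in Section 4.1 above, the $(n+1)$st eigenvalue of $H_+$ is at least $b-o(1)$. Hence whp $\ker H_+=\operatorname{ran}S_c$, and $H_+\succeq2b/3$ on its orthogonal complement. Let $P$ project onto that complement, and define

$$\mathcal R(z)=J_0P(H_+-z)^{-1}PJ_0^*,\qquad|z|\le b/3,$$

with the inverse taken on $\operatorname{ran}P$. Whp $\mathcal R$ is positive semidefinite, bounded and Lipschitz in $z$, with constants independent of $n$.

For $\theta=S_cu+\theta'$ with $\theta'\in\operatorname{ran}P$,

$$\langle\theta,(H-z)\theta\rangle=\langle\theta',(H_+-z)\theta'\rangle+|g_0Vu+J_0\theta'|^2-z\|S_cu\|^2.$$

Minimizing over $\theta'$ shows that $N_H(z)$ is exactly the number of negative eigenvalues of

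$$g_0^2\,V^T(I+\mathcal R(z))^{-1}V-z\,S_c^*S_c.\tag{S8}$$

Because $V$ appears on both sides, an absolute error in $\mathcal R$ causes only a relative error in the eigenvalues.

To identify $\mathcal R(0)$, first fix $z\in[-b/3,0)$, where $F(z)>0$. The third block of $\Gamma$ is $J_0^*O+o(1)$, and deleting it from eqn. (S1) gives $H_+$. By Woodbury's identity, $I+O^TJ_0(H_+-z)^{-1}J_0^*O$ is within $o(1)$ of the Schur complement of $\Pi+\Gamma^*R_0\Gamma$ onto its third block.

In eqn. (S3) the complementary minor is $-qd\ne0$, so this Schur complement is $q+2f_2^2x/F$. The kernel of $H_+$ contributes $-z^{-1}g_0^2V(S_c^*S_c)^{-1}V^T$ to $J_0(H_+-z)^{-1}J_0^*$. Subtracting it gives

$$I+\mathcal R(z)=q(z,VV^T)+2f_2^2\,k(z)\,VV^T+o(1),\qquad k(z)=\frac1{F(z)}+\frac1{(1+c^2)z}.$$

By eqn. (S7) and analyticity of $F$, the function $k$ extends continuously to $0$. Letting $z\uparrow0$ and using the Lipschitz bound, we obtain

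$$I+\mathcal R(0)=\varrho(VV^T)+o(1),\qquad\varrho(x)=q(0,x)+2f_2^2k(0)x.$$

Here $\varrho\ge1$ on $[0,4]$, because $\mathcal R\succeq0$ and the $x_j$ become dense.

Given $\epsilon\in(0,1)$, there is thus a $z_0>0$ such that whp, simultaneously for all $z\in[0,z_0]$, the matrix $(I+\mathcal R(z))^{-1}$ lies between $(1\pm\epsilon)\varrho(VV^T)^{-1}$ in the positive semidefinite order. Likewise $S_c^*S_c$ lies between $(1\pm\epsilon)(1+c^2)I$. With $\ell(x)=2f_2^2x/((1+c^2)\varrho(x))$, eqn. (S8) gives

$$\#\Big\{j:\tfrac{1+\epsilon}{1-\epsilon}\ell(x_j)<z\Big\}\le N_H(z)\le\#\Big\{j:\tfrac{1-\epsilon}{1+\epsilon}\ell(x_j)<z\Big\},\qquad0\le z\le z_0.$$

The Marchenko–Pastur Stieltjes transform gives $\int(b+\zeta y)^{-1}d\mu(y)=2/(b+\sqrt{b^2+4b\zeta})$. Hence $\ell(x)\sim C_fx$ as $x\to0$. Eqns. (10) and (S7) give $\Lambda(x)\sim C_fx$ as well, and both functions are continuous and positive on $(0,4]$.

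So there is an $x_*>0$ such that whp $\lambda_j/\Lambda(x_j)=1+O(\epsilon)$ whenever $x_j\le x_*$. For $x_j>x_*$ we have $\Lambda(x_j)\geq\Lambda(x_*)>0$, and eqn. (S5) suffices. This completes the proof of Theorem 2.

In particular, $\lambda_1/(C_fx_1)\to1$. Edelman's theorem [16] states that $\mathbb P(n^2x_1>\tau)\to e^{-\tau/2-\sqrt\tau}$, and eqn. (13) follows.

### 4.4 Separation from the bulk

Let $\chi\ne0$. Since $\Psi(z,4)\le F(z)+8f_2^2$, it suffices to show that $F(b-\epsilon)\to-\infty$ as $\epsilon\downarrow0$. If $\zeta=0$, then $m=1$ and this is immediate.

If $\zeta>0$, set $z=b-\epsilon$ and

$$U=1-\zeta\beta m=\iint\frac{x(1+\zeta\alpha x)}{1+\zeta\alpha x+\zeta\beta y}\,d\mu(x)d\mu(y).$$

Here $\beta=1/\epsilon$, and $\alpha$ stays bounded because $a>b$. Dominated convergence gives $U\to0$. Fatou's lemma gives $\beta U\to\infty$, since $\int y^{-1}d\mu(y)=\infty$.

The quantity $\Theta=\zeta\beta U/(1-U)-\zeta\alpha$ therefore satisfies $\Theta\to\infty$ and $\epsilon\Theta\to0$. Substituting $(1-\zeta\alpha m)/m=\zeta\beta+\Theta$ in eqn. (10),

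$$F(z)=\gamma-z+\frac{\epsilon g_1^2-2f_1g_1\chi-\chi^2\Theta}{\zeta+\epsilon\Theta}\longrightarrow-\infty.$$

This proves Corollary 1(1). ∎

## 5 Conditioning: proofs of Theorems 3 and 4

The quadratic form of $H_\sigma$ is that of $H$ with $A$ replaced by $\sigma A$. Suppose that $f_1=f_2=0$, and split parameter space into the ranges of $S$ and $T$ and their orthogonal complement. By Proposition 1, $H_\sigma$ is then within $o(1)$ of a matrix whose eigenvalues are $\sigma^2\eta'$ and $\eta$, each with multiplicity $n^2-n$, together with those of

$$\begin{pmatrix}\sigma^2\,\mathbb E[Z^2f'^2]&\sigma\,\mathbb E[Zff']\\\sigma\,\mathbb E[Zff']&\eta\end{pmatrix},\tag{S9}$$

each with multiplicity $n$.

**Proof of Theorem 3.** We have $\lim\lambda_1\le b$ and $\lim\lambda_{\max}\ge z_+\ge a+4\zeta$. Testing eqn. (6) on $Su$, with $u$ the top right singular vector of $V$, also gives $\lim\lambda_{\max}\ge8f_2^2+\sum_{k\ge1}g_k^2$. Averaging the two lower bounds with weights $3/5$ and $2/5$,

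$$\tfrac52\big(\lim\lambda_{\max}-4b\big)\ge\sum_{k\ge1}\big(\mathsf d_kf_k^2+g_k^2\big),\tag{S10}$$

where $\mathsf d_1=6$, $\mathsf d_2=1$, and $\mathsf d_k=\frac32k-10$ for $k\ge3$.

Let $n_k=(k+1)(k+2)$. Set

$$(\mathsf e_3,\dots,\mathsf e_{13})=(-5,\ -2.4,\ 1.2,\ 3.5,\ 7.5,\ 8,\ 12,\ 10,\ 13,\ 8,\ 9.5),$$

and $\mathsf e_k=0$ for all other $k$. Direct substitution verifies, for every $k\ge1$, that

$$\mathsf e_{k+2}>-n_k,\qquad\mathsf e_k\le\mathsf d_k+\frac{k^2\mathsf e_{k+2}}{\mathsf e_{k+2}+n_k}.$$

Completing the square in $f_{k+2}$ and using eqn. (3),

$$g_k^2+\mathsf e_{k+2}f_{k+2}^2\ge\frac{k^2\mathsf e_{k+2}}{\mathsf e_{k+2}+n_k}f_k^2.$$

Hence $\mathsf d_kf_k^2+g_k^2\ge\mathsf e_kf_k^2-\mathsf e_{k+2}f_{k+2}^2$. These lower bounds telescope to zero, so eqn. (S10) gives $\kappa(f)\ge4$.

The function $(7x^3-12x)e^{-3x^2/8}$ is odd and has $f_1=0$. The moments of $\mathcal N(0,2/5)$ give the exact ratios

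$$\eta:\eta':\mathbb E[Z^2f'^2]:\mathbb E[Zff']=1:5.007:4.8732:0.324.$$

For $\sigma=1$, both eigenvalues of (S9) lie in $[0.973\eta,\,4.91\eta]$. Thus $\kappa\le5.007/0.973<5.15$. ∎

**Proof of Theorem 4.** On $\theta=(0,vy^T)$, with $v$ and $y$ unit vectors, the form of $H_\sigma$ is

$$b+\zeta|W^Ty|^2+f_2^2\big((y\cdot e)^2+(y\cdot\xi)^2\big)+o(1).$$

Choosing $y\perp e,\xi$ in the span of the three least eigenvectors of $WW^T$ gives the limit $b$. Choosing $y=e$ gives $b+\zeta+f_2^2$. A condition number tending to $1$ therefore forces $f_1=f_2=0$.

Given this, the eigenvalues listed with (S9) all coincide exactly when

$$\sigma^2\eta'=\sigma^2\,\mathbb E[Z^2f'^2]=\eta,\qquad\mathbb E[Zff']=0,$$

and then $H_\sigma=\eta I+o(1)$. Gaussian integration by parts gives $2\mathbb E[Zff']=\mathbb E[(Z^2-1)f^2]$, so these are the stated conditions.

For existence, consider nonzero smooth compactly supported functions $\phi$ that are orthogonal to $1,x,x^2$ under the Gaussian measure. Every open interval supports such a function. On a bounded interval away from $\pm1$, the ratio

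$$\mathsf k(\phi)=\frac{\mathbb E[(Z^2-1)\phi'^2]}{\mathbb E[(Z^2-1)\phi^2]}$$

is positive. By Poincaré's inequality it tends to infinity as the support shrinks.

We can therefore choose such functions $\phi_1,\phi_2,\phi_3$, supported in $(2,3)$, $(0,\frac12)$ and $(3,4)$ respectively, with $\mathsf k(\phi_1)<\mathsf k(\phi_2)<\mathsf k(\phi_3)$. Write $\mathsf k(\phi_2)=\tau\mathsf k(\phi_1)+(1-\tau)\mathsf k(\phi_3)$ with $\tau\in(0,1)$. Rescale the three functions so that $\mathbb E[(Z^2-1)\phi_i^2]$ equals $\tau$, $-1$ and $1-\tau$ respectively. Since the supports are disjoint, $f=\phi_1+\phi_2+\phi_3$ satisfies eqns. (2) and (14). ∎
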